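# Packing Before Routing: Blind Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-splittable flow with path capacities can be computed in two steps: pack each demand into containers, then route the containers unsplittably. The packing rules of Martens and Skutella never look at the network, and they lose a factor of at most 2 in congestion. We ask whether a packing algorithm can profit from looking. In the worst case over acyclic multicommodity networks, it cannot. For every fixed demand and list of container sizes, no polynomial-time algorithm guarantees a smaller loss than the best blind packing, unless P = NP. Unless NP = RP, this extends to randomized algorithms that output polynomially many candidate packings. We then bound the loss itself. For weight capacities the factor 2 is optimal, already with two container sizes. For size capacities we improve it to $7/4$. If the containers of each single size suffice to carry the demand, the optimal factor for size capacities is $\sqrt[3]{4}\approx1.587$. No balance condition is assumed.

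**Keywords:** $k$-splittable flow; unsplittable flow; path capacities; congestion; approximation algorithm

## 1. INTRODUCTION

### 1.1. Problem Definition

In the *$k$-splittable flow problem ($k$-SFP) with path capacities*, introduced by Martens and Skutella [11], every commodity owns a list of containers. Its demand is distributed over these containers, and each container follows one path from the source to the sink. There are two models.

1. With *weight capacities*, a container occupies as much capacity on an edge as it has cargo.
2. With *size capacities*, a nonempty container occupies its full size.

The goal is to minimize the congestion. Once the containers are packed, an unsplittable flow problem (UFP) remains. The *loss* of a packing is the factor by which the optimum of this UFP exceeds the original optimum. A packing of loss $\rho$ turns an $\alpha$-approximation for the UFP into a $\rho\alpha$-approximation for the $k$-SFP.

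We call a packing rule *blind* if it sees only the demand and the containers of one commodity. A general packing algorithm also knows the network and the other commodities. It may, for instance, solve a linear relaxation before filling any container. What is this knowledge worth?

### 1.2. Related Results from the Literature

Without path capacities, Baier et al. [3] show that splitting demands evenly has loss at most 2. Martens and Skutella [11] give blind rules with loss at most 2 for both models with path capacities, and they leave open whether this factor is tight. We know of no later improvement.

Koch et al. [10] also separate packing from routing. For a single commodity, constant $k$ and no path capacities, they inspect the network and compute a polynomial list of packings that contains an optimal one.

Blind packing without path capacities is the case of infinitesimal jobs in *speed-robust scheduling*. Eberle et al. [7] solved this case with the optimal factor $1/(1-(1-1/k)^k)$; see also [12]. In that problem the bags have no capacities, and the uncertainty is part of the model. Here the network is known, so an obstacle to using it has to be computational.

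Our lower bound draws on three established ideas.

- Directed routing stays hard when congestion is allowed [5, 6]. We need a deterministic constant-congestion variant of these results, and we include a proof.
- Short cycles can be removed from constraint systems by random blow-ups [8].
- Excluding one possible outcome for several formulas is enough to solve SAT. This is the theme of *membership comparability* [1, 4, 13, 16].

### 1.3. Contribution of this Article

In Section 3 we show that, on acyclic multicommodity networks, polynomial-time packing cannot beat blind packing. This holds in both models and separately for every fixed demand and list of containers. Sections 4 and 5 supply the constants.

| Containers | Loss of a blind rule | Polynomial-time lower bound, unless P = NP |
|---|---|---|
| Weight capacities | $2$ [11] | $2-\varepsilon$ |
| Size capacities | $7/4$ (previously 2) | $\sqrt[3]4-\varepsilon$ |
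| Size capacities, each size can carry the demand | $\sqrt[3]4$ (previously 2) | $\sqrt[3]4-\varepsilon$ |
| No path capacities, fixed $k$ | $\rho_k=1/(1-(1-1/k)^k)$ [7] | $\rho_k-\varepsilon$ |

Thus the factor 2 of [11] is tight for one model and not for the other. The lower bounds concern the packing step. They do not constrain algorithms that revise the packing while routing.

## 2. PROBLEM DEFINITION AND NOTATION

An instance consists of a digraph with positive edge capacities and a set of commodities. Parallel edges are allowed. Each commodity has a source, a sink, and a *profile* $\pi=(d;t_1,\dots,t_k)$ of positive rationals with $\sum_jt_j\ge d$. Here $d$ is the demand and the $t_j$ are the container sizes, which are listed explicitly. We do not impose the balance condition, so demands and containers may exceed edge capacities.

A *packing* of $\pi$ is a vector $\mathbf x$ whose entry $x_j$ is the capacity occupied by container $j$. It satisfies

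- $0\le x_j\le t_j$ and $\sum_jx_j=d$ for weight capacities;
- $x_j\in\{0,t_j\}$ and $\sum_jx_j\ge d$ for size capacities.

A packing of an instance consists of one packing per commodity. The *congestion* of a routing is the least $\alpha\ge1$ such that every edge carries at most $\alpha$ times its capacity.

For two packings $\mathbf x,\mathbf b$ of $\pi$, regard the $x_j$ as *items* and the $b_i$ as *bins*. The *overload* $\operatorname{ov}(\mathbf x,\mathbf b)$ is the least $\rho$ for which some map $f$ from items to bins satisfies $\sum_{j:f(j)=i}x_j\le\rho b_i$ for all $i$. The *blind ratio* of $\pi$ is
$$\beta(\pi)=\inf_{\mathbf x}\sup_{\mathbf b}\operatorname{ov}(\mathbf x,\mathbf b).$$
The next lemma shows that this is the best guarantee of a blind rule. Its first part is the argument of [11].

**Lemma 1.** *If every commodity uses a packing $\mathbf x$ with $\sup_{\mathbf b}\operatorname{ov}(\mathbf x,\mathbf b)\le\rho$, the loss is at most $\rho$. Conversely, for every $\mathbf b$ there is an instance on which $\mathbf x$ has loss at least $\operatorname{ov}(\mathbf x,\mathbf b)$.*

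**Proof.** Let $\mathbf b$ be the packing of a commodity in an optimal solution. Send item $j$ along the path of container $f(j)$. No edge load grows by more than the factor $\rho$. For the converse, join a source to a sink by parallel edges whose capacities are the positive $b_i$. ∎

## 3. A LOWER BOUND FOR PACKING ALGORITHMS

**Theorem 1.** *Fix either model, a profile $\pi$, and $1\le\rho<\beta(\pi)$. Consider instances on acyclic digraphs that have optimal congestion 1 and in which all commodities have profile $\pi$.*

*(a) Unless P = NP, no polynomial-time algorithm finds a packing of loss at most $\rho$ for all such instances.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm outputs, for all such instances, a list that contains such a packing with probability at least $1/2$.*

We will offer each commodity several bundles of parallel edges, such that no packing suits all of them. Which bundles lead on to the sink depends on the satisfiability of given formulas. A good packing then reveals information about these formulas.

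Increasing $\rho$ if necessary, we assume it is rational. Fix a rational $\varepsilon>0$ with $\rho+\varepsilon<\beta(\pi)$.

**Lemma 2.** *There are rational packings $\mathbf b^1,\dots,\mathbf b^q$ such that every packing $\mathbf x$ has $\operatorname{ov}(\mathbf x,\mathbf b^i)>\rho+\varepsilon$ for some $i$.*

**Proof.** For size capacities there are only finitely many packings. For weight capacities the packings form a rational polytope. The pairs $(\mathbf x,\mathbf b)$ of overload at most $\rho+\varepsilon$ form a closed set, namely a finite union over the maps $f$. Hence every $\mathbf x$ has a rational $\mathbf b$ that works for a whole neighborhood of $\mathbf x$. Compactness finishes the proof. ∎

By repeating packings, we may assume $q=2^\ell$ with $\ell\ge1$.

**Lemma 3.** *Fix $c\in\mathbb N$ and $0<\eta<1$. A CNF formula can be transformed in deterministic polynomial time into an acyclic digraph with terminal pairs such that the following holds. If the formula is satisfiable, all pairs can be joined by edge-disjoint paths. Otherwise, whenever at least an $\eta$ fraction of the pairs are joined by one path each, some edge lies on more than $c$ of these paths.*

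**Proof.** We use the hardness of label cover [2, 9, 14]. For every constant $\sigma>0$, a formula can be transformed in polynomial time into a bipartite graph on $U\cup V$ with a map $p_{uv}:[L]\to[L]$ on each edge. The number $L$ and all degrees are bounded by constants, and all nodes of $U$ have the same degree. A labeling $a$ satisfies $uv$ if $p_{uv}(a(u))=a(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a $\sigma$ fraction. We take $\sigma=\eta/(2c)$ and put $\delta=\eta/(2L)$.

A *clash* consists of a node $v\in V$ and pairs $(u_0,a_0),\dots,(u_c,a_c)$, where the $u_i$ are distinct neighbors of $v$ and the values $p_{u_iv}(a_i)$ are distinct. Each $u$ occurs in boundedly many clashes. So we can greedily color the clashes with a constant number $Q$ of colors such that clashes sharing a node of $U$ differ in color.

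*A template of constant size.* There are a number $D$, a finite set $X$, and families $H_1,\dots,H_Q$ of $(c+1)$-tuples of distinct elements of $X$ with two properties:

1. In the hypergraph of all these tuples, each tuple meets fewer than $D$ others, and there is no (Berge) cycle of length $2,\dots,D$.
2. Each family meets every product $X_0\times\dots\times X_c$ of subsets with $|X_i|\ge\delta|X|$.

To see this, let $|X|=n$ and $\theta=\delta^{c+1}$, and fix an integer $M>8(c+1)/\theta$. Draw $Mn$ independent uniform tuples for each family. By the Chernoff bound, a given product receives fewer than $\theta Mn/2$ tuples of a given family with probability at most $e^{-\theta Mn/8}$. There are at most $2^{(c+1)n}$ products, so with probability tending to 1 this happens for none.

By Markov's inequality, the expected number of tuples meeting at least $D$ others is at most $(c+1)^2Q^2M^2n/D$. Choose $D$, independently of $n$, so that this is at most $\theta Mn/8$. The expected number of tuples that repeat an element or lie on a cycle of length at most $D$ is $O(1)$ as $n\to\infty$. For large $n$, deleting all these tuples therefore removes fewer than $\theta Mn/2$ with probability at least $1/2$. This proves that the template exists.

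Assign the tuples to $D$ *layers* so that tuples that meet lie in different layers.

*The digraph.* For each clash and each tuple in the family of its color, create an edge, called a *gate*. It inherits the layer of the tuple.

Create a terminal pair for each $(u,\xi)\in U\times X$, and join it by one path for each label $a$, called a *lane*. This lane visits all gates for which $(u,a,\xi)=(u_i,a_i,\xi_i)$ for some $i$, where $(\xi_0,\dots,\xi_c)$ is the tuple of the gate. It visits them in order of layers and uses private edges in between.

The gates of a lane lie in distinct layers. Indeed, their tuples all contain $\xi$. If two of them had the same tuple, their clashes would have the same color and share $u$, so the gates would coincide. In particular the digraph is acyclic.

Every path joining a terminal pair is one of its lanes. Such a path visits at most $D$ gates, and these have distinct tuples. Switching lanes at a gate changes the element of $X$, and the path ends with the element it started with. So any switch would produce a cycle of length at most $D$ in the template.

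*Correctness.* Given a labeling that satisfies all edges, route $(u,\xi)$ on lane $a(u)$. By the definition of a clash, no gate is used twice.

Conversely, suppose that an $\eta$ fraction of the pairs are routed with at most $c$ paths per edge. Call $u$ *heavy* if at least $\eta|X|/2$ of its pairs are routed. At least an $\eta/2$ fraction of $U$ is heavy. Each heavy $u$ has a label $a(u)$ that is used by at least $\delta|X|$ of its pairs.

If the heavy neighbors of some $v$ produced $c+1$ distinct values $p_{uv}(a(u))$, they would form a clash. Property 2 would then give a gate on $c+1$ paths. So each $v$ sees at most $c$ values. Labeling $v$ with the most frequent one satisfies at least an $\eta/(2c)$ fraction of all edges. Hence the formula is satisfiable. ∎

**Lemma 4.** *From formulas $\varphi_1,\dots,\varphi_q$ one can construct in polynomial time an acyclic instance in which all commodities have profile $\pi$. Its optimal congestion is 1 if some $\varphi_i$ is satisfiable. Moreover, from any packing of this instance one can compute an index $i^*$ in polynomial time such that, if the packing can be routed with congestion at most $\rho$, then $\varphi_{i^*}$ is not the only satisfiable formula.*

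**Proof.** Let $C=\sum_jt_j$ and $\tau=\varepsilon d/k^2$. Apply Lemma 3 to each $\varphi_i$ with $c=\lceil\rho C/\tau\rceil$ and $\eta=1/q^2$. By taking disjoint copies, we may assume that the resulting digraphs $G_1,\dots,G_q$ all have the same number $K$ of pairs. Give all their edges capacity $C$.

Introduce $K$ commodities, each with a new source and a new sink. For every $i$, join the source of commodity $h$ to the start of the $h$th pair of $G_i$ by a bundle of parallel edges. Their capacities are the positive entries of $\mathbf b^i$. Join the end of that pair to the sink by an edge of capacity $C$. If $\varphi_i$ is satisfiable, all commodities can use the packing $\mathbf b^i$ and travel through $G_i$ with congestion 1.

Given a packing of the instance, call a commodity *$i$-bad* if its packing $\mathbf x$ has $\operatorname{ov}(\mathbf x,\mathbf b^i)>\rho+\varepsilon$. By Lemma 2, there is an index $i^*$ for which at least $K/q$ commodities are $i^*$-bad. As $k$ and $q$ are constants, we can compute it.

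Suppose that only $\varphi_{i^*}$ is satisfiable, and that a routing with congestion at most $\rho$ exists. The items of a commodity that are smaller than $\tau$ have total size at most $\varepsilon d/k$. The largest bin of $\mathbf b^{i^*}$ has size at least $d/k$, so putting them all there raises the overload by at most $\varepsilon$. Consequently, every $i^*$-bad commodity sends an item of size at least $\tau$ through some $G_i$ with $i\ne i^*$.

An edge of $G_i$ carries at most $c$ such items. By Lemma 3, fewer than $\eta K$ commodities send one through $G_i$. So fewer than $(q-1)\eta K<K/q$ commodities are $i^*$-bad, a contradiction. ∎

**Proof of Theorem 1.** We run the assumed algorithm with a time limit, so that it halts on all inputs.

(a) To decide a formula $\varphi$, maintain a set $S$ of partial assignments, initially containing only the empty one. For each variable in turn, extend all members of $S$ in both ways. Then, while $|S|\ge q$, pick $q$ members and apply Lemma 4 to the corresponding restrictions of $\varphi$. Run the packing algorithm and delete member $i^*$. If no packing is returned, delete any of the $q$ members.

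If at least one of the $q$ restrictions is satisfiable, a satisfiable one survives. So $S$ always has fewer than $2q$ members, and it ends up containing a satisfying assignment if there is one.

(b) By [17], NP = RP follows if we can solve, with probability at least $1/2$, formulas $\varphi$ that have exactly one satisfying assignment $z$. For each set $I$ of $\ell$ variables, apply Lemma 4 to the $q=2^\ell$ formulas obtained by fixing the variables in $I$. Exactly one of these is satisfiable. Run the algorithm on the disjoint union of all these instances.

Every packing in the list yields one *excluded* pattern on each $I$. For a packing of loss at most $\rho$, the assignment $z$ avoids all excluded patterns. By the Sauer–Shelah lemma [15], only $O(j^{\ell-1})$ assignments to the first $j$ variables avoid the excluded patterns on those variables. We can therefore enumerate all avoiding assignments in polynomial time, one variable at a time. Doing this for every packing in the list finds $z$. ∎

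## 4. PACKING WITH WEIGHT CAPACITIES

The rule of [11, Section 4] shows that $\beta(\pi)\le2$ for every profile. One container that is much larger than the others makes this tight. The second test below, with one large bin and many equal small ones, has the shape used in [7, Theorem 2.1].

**Lemma 5.** *Let $n\ge2$, and let $\pi$ have demand $n$, one container of size $n$, and $n$ containers of size 1. Then $\beta(\pi)\ge2-5/\sqrt n$.*

**Proof.** Suppose that $\sup_{\mathbf b}\operatorname{ov}(\mathbf x,\mathbf b)=\rho\le2$. Note that $\rho\ge1$. Let $x_0$ be the load of the large container.

Testing against $\mathbf b=(0,1,\dots,1)$ gives $x_0\le2$. Hence $\sum_{j\ge1}(1-x_j)=x_0\le2$. With $\delta=1/\sqrt n$, at most $2/\delta$ unit containers have load at most $1-\delta$. The other unit containers together carry at least $n-2-2/\delta$.

Now test against $\mathbf b=(n(1-z),z,\dots,z)$ with $z=(1-\delta)/\rho$. Items larger than $1-\delta$ must all go into the first bin. So
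$$n-2-2/\delta\le\rho n(1-z)=n(\rho-1+\delta),$$
which gives $\rho\ge2-3/\sqrt n-2/n\ge 2-5/\sqrt n$. ∎

Together with Theorem 1, this yields:

**Theorem 2.** *For weight capacities and every $\varepsilon>0$, no polynomial-time packing algorithm has loss at most $2-\varepsilon$, unless P = NP. This holds on acyclic digraphs with one fixed profile that has two container sizes.*

The path capacities are essential here. If all $t_j\ge d$, then [7, Theorems 2.1 and 2.3] state, in our notation, that
$$\beta(\pi)=\rho_k=\frac1{1-(1-1/k)^k}<\frac e{e-1}.$$
This ratio is attained by loads proportional to $1,\,1-1/k,\,(1-1/k)^2,\dots$. By Lemma 1, their geometric split can replace the even split of [3]. Theorem 1 adds the following.

**Corollary 1.** *For the $k$-SFP without path capacities and fixed $k\ge2$, no polynomial-time packing algorithm guarantees a loss smaller than $\rho_k$, unless P = NP.*

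## 5. PACKING WITH SIZE CAPACITIES

A packing is now a set of containers of total size at least $d$. We denote containers, items and bins by their sizes. Small items can be awkward, because a slightly larger bin holds only one of them. Large items can be awkward for the same reason, and they may also be too large for every bin. Both rules in this section mix large items with pairs of small ones.

### 5.1. Arbitrary Containers

Sort the containers by nondecreasing size, with ties broken in a fixed way. Let $R$ be $d$ minus the total size chosen so far. While $R>0$, the *critical* container is the first unchosen one that, together with its unchosen predecessors, has total size at least $R$. The algorithm repeats the following round and stops as soon as $R\le0$.

> Let $s$ be critical. Choose the last unchosen container $y$ of size at most $7s/4$.
> If $y>3s/2$, also choose the now critical container $a$, and after that the now critical container $a'$.

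A round is *long* if $y>3s/2$, and *short* otherwise. Each choice is the critical container or comes after it. Therefore, if $R$ stays positive, a new critical container exists and strictly precedes the old one.

Let $y'$ be the first choice of the next round. Items that are never chosen count as 0. We always have $y'\le y$. In a long round,
$$a'\le a\le s<\tfrac23y,\qquad y'\le\tfrac74a',\qquad 4y'\le\tfrac73y+3a'\le3y+2a'.\tag{1}$$
The bound on $4y'$ follows from $4y'=\frac73y'+\frac53y'$.

**Lemma 6.** *The chosen items fit into the bins of any packing with overload $7/4$.*

**Proof.** We place the items round by round. The *room* of a bin is $7/4$ times its size, minus its load. A bin is *fresh* if it is empty and its container has not been chosen by the algorithm. Otherwise it is *spent*. At the start of a round with first item $y$, a spent bin is *open* if its room $r$ is at least $y$.

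The *worth* of a fresh bin is its size. The worth of an open bin is $\max\{r-y,\,4r/11\}$. All other bins have worth 0. In particular, every spent bin has worth at least $r-y$. We maintain the following invariant, which holds initially:

*At the start of each round, the total worth is at least $R$.*

The *cost* of a bin in a round is its decrease in worth minus the size of the items it receives. It suffices to place the items of each round at total cost at most 0.

Call an item *resident* if its own container is a fresh bin at the start of the round. Unless stated otherwise, a resident item goes into its own bin, at cost at most 0. Since $y'\le y$, any other bin that receives nothing also costs at most 0. Call a bin *available* if it is fresh or open, and is not the bin of a resident $a$ or $a'$.

(∗) *Let $z$ be a nonresident item. Set aside some bins, including those of the resident items chosen before $z$ in this round. Suppose their total worth is at most the total size of all items chosen before $z$ in this round. Then some other available bin has room for $z$.*

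Indeed, the other bins are worth at least the value that $R$ has when $z$ is chosen. The fresh ones preceding the container that is then critical are worth less than that. So one of the other bins is open, or is fresh and does not precede the critical container. It has room for $z$. It is available because later items do precede the critical container.

Suppose that some open bin has room $r>7y/3$. All nonresident items of the round fit into it. Its worth is $r-y$, so its cost is at most $y'-y\le0$.

From now on, assume there is no such bin. We treat an open bin as having size $b=4r/7$. Then every available bin has a size $b$, room $7b/4$, and worth at most $b$. We use three estimates for putting items of total size $v$ into such a bin.

**(E1)** The cost is at most $\min\{b-v,\ y'-3b/4\}\le(4y'-3v)/7$.

**(E2)** If the room left is at least $y'$, the cost is at most $(4b-7v)/11$. If in addition $v=y$, the cost is at most 0. For $b<4y/3$ this follows from the bound just stated, and otherwise from (E1).

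**(E3)** Suppose a single item $z$ of a long round is placed, the room left is less than $y'$, and a resident item $z^\circ\in\{a,a'\}$ fits beside it. Put $z^\circ$ there instead of into its own bin. That bin becomes open, with worth at least $7z^\circ/11$. Since $b<4(z+y')/7$, the two bins together cost at most
$$b-z-\tfrac7{11}z^\circ<\tfrac17(4y'-3z)-\tfrac7{11}z^\circ\le\tfrac47a'-\tfrac7{11}a'\le0 .$$

*Short rounds.* If $y$ is not resident, put it into a bin given by (∗). If that bin has room at least $2y$, use (E2). Otherwise its worth is at most $y$, and we are done. For an open bin, this bound follows from the definition of worth. A fresh bin has size below $8y/7<7s/4$, hence at most $y$ by the choice of $y$.

*Long rounds.* Let $Z$ be the set of nonresident items among the chosen $a,a'$.

*Case 1: $Z$ is empty.* If $y$ is not resident, put it into a bin $b$ given by (∗). If $b\le y$, or if the room left is at least $y'$, the cost is at most 0. Otherwise $y'>0$, so $a$ exists and is resident. It fits beside $y$, and (E3) applies.

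*Case 2: an item of $Z$ fits together with $y$ into an available bin $h$.* If $y$ is resident, we take its own bin as $h$; any item of $Z$ fits there beside $y$. If all of $Z$ fits together with $y$, the cost is at most $(4y'-3y-3a')/7\le0$ by (E1) and (1).

Otherwise $Z=\{a,a'\}$ and $h<4(y+a+a')/7$. Put $y$ and $z$ into $h$, where $z=a$ if this fits and $z=a'$ if not. Let $z^*$ be the other item. In the first case $h\le y+a$. In the second case $h<4(y+a)/7<y$. So (∗) provides another bin for $z^*$. By (E1) and (1), the total cost is at most
$$h-y-z+\tfrac17(4y'-3z^*)<\tfrac17(4y'-3y-3z+z^*)\le\tfrac17(4y'-3y-3a'+a)\le0 .$$

*Case 3: neither of the above.* Then $y$ is not resident. Let $z$ be the last item of $Z$. Every available bin has size less than $4(y+z)/7<y$. Put $y$ into the smallest available bin $h$ that has room for it. This costs at most $-g$, where
$$g=y-h>\tfrac17(3y-4z)>0.\tag{2}$$
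Let $b$ be the largest other available bin. By (∗), it has room for the first item of $Z$. It remains to place $Z$ at cost at most $g$.

Suppose first that $a+a'\le7b/4$. If $|Z|=2$, put both items into $b$. By (E1), (1) and (2), the cost is at most $(4y'-6a')/7\le(3y-4a')/7<g$. If $Z=\{z\}$, put $z$ into $b$. If the room left is less than $y'$, then both $a$ and $a'$ exist and (E3) applies. Otherwise (E2) bounds the cost by $(4b-7z)/11<(16y-33z)/77<g$.

Finally, suppose that $a+a'>7b/4$. We claim that $\Lambda=\sum_{w\in Z}(b-w)$ is at most $g$.

- If $b\ge4y/7$, then $h\le b$, so $g\ge y-b$. For $|Z|=2$ we have $\Lambda+b<5(a+a')/7\le10s/7<y$. For $|Z|=1$ we have $\Lambda+b<8(a+a')/7-z\le9s/7<y$.
- If $b<4y/7$, we use (2). For $|Z|=2$,
$$7(g-\Lambda)>3y+7a+3a'-14b\ge3y+5(a+a')-14b>0 .$$
For $|Z|=1$,
$$7(g-\Lambda)>3y+3z-7b>y+3(a+a')-7b>0 .$$

Put the first item of $Z$ into $b$. If $|Z|=2$, then $b-a\le\Lambda/2\le g$, that is, $h+b\le y+a$. So (∗) gives a third bin for $a'$, and its size is at most $b$. By (E1), placing $Z$ costs at most $\Lambda\le g$. ∎

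Lemmas 1 and 6 give:

**Theorem 3.** *For size capacities, a blind packing of loss at most $7/4$ can be computed in polynomial time.*

### 5.2. Plentiful Containers

Call a profile *plentiful* if every size $t$ that occurs in it occurs at least $\lceil d/t\rceil$ times. Let $\gamma=\sqrt[3]2$.

**Lemma 7.** *There are plentiful profiles with three container sizes whose blind ratio is arbitrarily close to $\gamma^2$ or larger.*

**Proof.** Take a rational $x\in(5/4,\gamma)$. Let $d=5x$, and take seven containers of each of the sizes $1,x,x^2$. Consider any packing.

- If it uses size $x^2$, its overload against seven unit bins is at least $x^2$.
- If it has at least six items, two of them share a bin when tested against five bins of size $x$. The overload is at least $2/x$.
- Otherwise it consists of five items of size $x$. Against four bins of size $x^2$, the overload is again at least $2/x$.

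Since $2/x>x^2$, we get $\beta\ge x^2$. Let $x$ tend to $\gamma$. ∎

**Lemma 8.** *For a plentiful profile, one can compute in polynomial time a packing that fits into every packing with overload $\gamma^2$.*

**Proof.** Scale the smallest size to 1. Any multiset $B$ of occurring sizes with total at least $d$ contains a packing, namely any minimal submultiset with total at least $d$. So it suffices to find such a $B$ that always fits. A bin of size $b$ may now hold $\gamma^2b$. We call it *saturated* if its load is at least $b$.

(S) *If $b\ge\gamma z$, we can add items of size at most $z$ in nonincreasing order until the bin is saturated or the items run out.*

Indeed, the first two items total at most $2z\le\gamma^2b$. Any later item is smaller than $b/2$, and $3/2<\gamma^2$.

Let $x$ be the largest size below $\gamma$, and let $y$ be the largest size below $\gamma x$. Put
$$\delta=y-x,\qquad n=\lceil d/x\rceil,\qquad m=\lceil d/y\rceil,\qquad\kappa=n-m .$$
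Since $x\le y<2x$, we have $0\le\kappa\le m$. Let $B$ consist of $2\kappa$ *unit items*, $r$ *$y$-items*, and $q=m-\kappa-r$ *$x$-items*. These are $n$ items of total size
$$W=nx-2\kappa(x-1)+r\delta .$$
For $r=m-\kappa$ we have $W\ge my\ge d$. If $r=0$ already gives $W\ge d$, take $r=0$. Otherwise take the least $r$ for which $W\ge d$ and $q$ is even. In the latter case $\delta>0$, so $\gamma\le y<\gamma^2$, and
$$W<d+2\delta<d+1.\tag{3}$$

Every bin is *small* ($b\le x$), *medium* ($\gamma\le b\le y$), or *large* ($b\ge\gamma x$). Every bin can hold any single item, and a medium bin can hold two unit items. First put a pair of unit items into as many medium bins as possible. Then put one $y$-item into as many of the remaining small and medium bins as possible.

*Case 1: no $y$-item is left.* By (S), a large bin can take at least $b/x$ of the remaining items. If every medium bin has received a pair, each bin can be brought up to at least $b/x$ items. So all $n$ items fit.

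Otherwise, all unit items lie in $\kappa$ bins of total size at most $\kappa y$. The other bins have total size at least $d-\kappa y$, and each can be brought up to at least $b/y$ items. So they accommodate the other $m-\kappa$ items.

*Case 2: a $y$-item is left.* Now (3) holds, and all small and medium bins are saturated. Call a large bin *tight* if $b<\gamma y$; note that $\gamma y<2$. Let $u=(1+y)/\gamma^2$; note that $u\ge y$. Perform the following steps in order, each as long as suitable items and empty bins remain.

1. Put two unit items into a tight bin with $b<u$.
2. Put a unit item and a $y$-item into a tight bin with $b\ge u$.
3. Put two items of size at most $x$ into a tight bin.
4. Put one item into a tight bin.
5. Fill a large bin that is not tight, using (S) with $z=y$.

Suppose that an item remains. By (3), some bin is not saturated, and this can only be a bin filled in step 4. So at least two items were left after step 3, and one of them is a $y$-item. Since a tight bin was still empty after step 2, all unit items had been used by then. Since $q$ is even, step 3 used all $x$-items. Thus step 4 placed only $y$-items, at most $r-1$ of them, and a $y$-item remains.

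We now add up load minus size over all bins.

- A bin with a pair of unit items contributes at least $2-u$.
- A bin of step 2 contributes more than $1-(\gamma-1)y>1/2$, so two of them contribute more than $2-u$.
- A bin of step 3 contributes more than $2x-\gamma y>0$.
- A bin of step 4 contributes more than $-(\gamma-1)y$.
- All other bins contribute at least 0.

By (3), $r\delta<2\kappa(x-1)-(nx-d)+2\delta$. Also $m\delta\ge d-mx=\kappa x-(nx-d)$. With $N=\kappa/\delta$, these give
$$r-1<2(x-1)N+1,\qquad q>(2-y)N-2 .$$
The sum therefore exceeds $N\Gamma-(2x-y)$, where
$$\begin{aligned}\Gamma&=\delta(2-u)+(2-y)(x-\gamma y/2)-2(x-1)(\gamma-1)y\\&=(2-y)(1-\gamma/2)y-\delta(u-y)-2(x-1)(\gamma-1)y .\end{aligned}$$
From $\delta<(1-1/\gamma)y$ and $x<\gamma$ we obtain
$$\Gamma/y\ge(2-y)(1-\gamma/2)-(1-1/\gamma)(u-y)-2(\gamma-1)^2 .$$
The right-hand side is affine in $y$. It exceeds $0.1$ at $y=\gamma$ and $0.008$ at $y=\gamma^2$, so $\Gamma>0$. Hence the placed items have total size more than $d-2x+y$. But a $y$-item remains, so their total is at most $W-y<d+2\delta-y=d-2x+y$. This is a contradiction. ∎

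Combining Lemmas 1, 7 and 8 with Theorem 1, we obtain:

**Theorem 4.** *For size capacities and plentiful profiles, a blind packing of loss at most $\sqrt[3]4$ can be computed in polynomial time. Unless P = NP, no polynomial-time packing algorithm guarantees a smaller loss, even on acyclic digraphs with three container sizes.*

## CONCLUSION

On directed multicommodity networks, knowing the network does not improve the worst-case loss of polynomial-time packing, unless P = NP. The optimal loss is 2 for weight capacities and $\sqrt[3]4$ for size capacities with plentiful containers.

For size capacities with arbitrary supplies, we have only located it between $\sqrt[3]4$ and $7/4$. Theorem 1 shows that any lower bound on the blind ratio carries over to all polynomial-time packing algorithms. We also leave open whether looking at the network helps for undirected graphs, for a common source, or under the balance condition.
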